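# Structure-aware lower bounds for compressive classification with nonlinear sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the dimension needed to learn a linear classifier from sketched data, when the sketch may be any random map, linear or not, that is drawn independently of the data. Kabán and Durrant showed that for random projection a sufficient dimension is governed by the squared Gaussian width $w^2$ of the normalized, label-signed support. We give a converse for each individual convex support. If the ambient dimension is large enough and the orientation of the support is unknown, every sketch that preserves exact separability with probability one half needs dimension $\Omega(w^2/\log(2+w))$. The logarithm disappears for supports of small diameter and for all ellipsoidal supports, so for these random projection is optimal up to a constant. We also show that the flipping probability of random projection is not exactly optimal: in target dimension two, a nonlinear sketch lowers it by more than 30% at small angles.

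## 1 Introduction

Let $\mathcal D$ be an unknown distribution of labelled points $(x,y)\in S^{d-1}\times\{-1,1\}$. A *sketch* is a random, jointly measurable map $\phi:S^{d-1}\to\mathbb R^k$, drawn independently of the data. A compressive learner sees $N$ examples $(\phi(x_n),y_n)$ and returns a classifier $\operatorname{sign}(v^T\phi(x)+b)$. Its risk is
$$\Pr_{x,y}\big[(v^T\phi(x)+b)\,y\le 0\big].$$
The standard sketch is the random projection (RP) $\phi(x)=Rx$, where $R$ is a $k\times d$ Gaussian matrix.

Kabán and Durrant [1] showed that RP exploits the geometry of $\mathcal D$ without knowing it. Their Theorem 2.4 concerns the *signed support* $T$, the set of values taken by $yx$. For data with a fixed margin, once $k$ is of the order of the squared Gaussian width of $T$, compression adds nothing to the usual $O(\sqrt{k/N})$ risk bound. Their other bounds rest on the *flipping probability*, the chance that RP changes the sign of a dot product.

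The $O(\sqrt{k/N})$ term holds for every sketch, and nonlinear sketches can hash, quantize or cluster. It is therefore natural to look for convex geometries that a nonlinear sketch compresses much further than RP does. This paper has two goals:

- First, we ask whether the Gaussian width limits all sketches or only linear ones. In Section 2 we show that for convex supports in high ambient dimension it limits all of them, up to at most one logarithm. This holds even for a sketch designed with knowledge of the shape of the support.
- Second, we ask whether the flipping probability of RP can be improved at all. In Section 3 we construct a sketch that improves it for $k=2$ and small angles.

Section 1.1 collects the tools, and Section 4 contains the proofs.

### 1.1 Tools and definitions

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball and $\Phi$ for the standard normal distribution function. Gaussian vectors and matrices have i.i.d. $\mathcal N(0,1)$ entries. The letters $C,c$ denote positive absolute constants that may change from line to line.

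#### 1.1.1 Supports and Gaussian width

**Definition 1.1.** A *support* is a compact set $T\subset S^{D-1}$ that spans $\mathbb R^D$ and lies in an open hemisphere. A *copy* of $T$ is a set $UT$, where $U:\mathbb R^D\to\mathbb R^d$ is a linear isometry.

The support is *convex* if the cone $\mathcal C(T)=\{\lambda u:\lambda\ge0,\ u\in T\}$ is convex. It is *ellipsoidal* if, in suitable orthonormal coordinates,
$$\mathcal C(T)=\Big\{x:\ x_0\ge0,\ \sum_{i\ge1} x_i^2/a_i^2\le x_0^2\Big\}.$$
For a convex support, put $\Delta=\min(1,\operatorname{diam}T)$. Let $\varrho>0$ be the largest radius of a ball that is centred in $T$ and contained in $\mathcal C(T)$.

**Definition 1.2.** A map $\phi$ *separates* $S\subset S^{d-1}$ if there are $v,b$ with
$$v^T\phi(u)+b>0>v^T\phi(-u)+b\quad\text{for all }u\in S.$$
For a support $T$, let $k^*(T)$ be the least $k$ with the following property. For every $d\ge D$ there is a sketch into $\mathbb R^k$ such that each finite subset of each copy of $T$ is separated with probability at least $1/2$.

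Thus the sketch may depend on $T$ and $d$, but not on $U$. The classifier may depend on everything.

The Gaussian width of a bounded set is $w(T)=\mathrm E\sup_{u\in T}g^Tu$, with $g$ Gaussian. By Gordon's theorem [3], $\ker R$ misses a fixed copy of $T$ with probability at least $1/2$ when $\sqrt{k-1}\ge w(T)+2$. If $T$ is convex, $R$ then separates that copy (see [4]). Hence, for convex supports,
$$k^*(T)\le (w(T)+2)^2+2.\tag{1.1}$$

#### 1.1.2 Flipping probability

For unit vectors $h,x$ at an acute angle $\theta$, let $f_k(\theta)=\Pr[(Rh)^TRx\le0]$. The exact formula of [2], which is Lemma 1.1 of [1], gives $f_2(\theta)=(1-\cos\theta)/2$.

#### 1.1.3 Gaussian inequalities

We use Gaussian concentration, Dudley's entropy bound and the usual bound on the singular values of a Gaussian matrix, all of which are in [8]. We also use the shift inequality, a consequence of the Neyman–Pearson lemma. For a Borel set $A$ and $\sigma>0$,
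$$\Pr[z+\sigma g\in A]\ge\Phi(-a)\quad\Longrightarrow\quad\Pr[y+\sigma g\in A]\ge\Phi(-a-|y-z|/\sigma).\tag{1.2}$$
Our main external tool is Neeman's extension of Borell's noise stability theorem, stated here for complements.

**Theorem 1.3 (Neeman [7]).** Let $v_1,\dots,v_m\in\mathbb R^n$ be nonzero, with $v_i^Tv_j\ge0$ for all $i,j$. Let $G\in\mathbb R^{d\times n}$ and $g\in\mathbb R^n$ be Gaussian. If Borel sets $A_i\subset\mathbb R^d$ satisfy $\Pr[Gv_i\in A_i]\ge\Phi(-a_i/|v_i|)$, with $a_i\in[-\infty,\infty]$, then
$$\Pr[\exists i:\ Gv_i\in A_i]\ \ge\ \Pr[\exists i:\ g^Tv_i>a_i].$$

## 2 Lower bounds for arbitrary sketches

**Theorem 2.1.** There is an absolute constant $C$ for which the following holds. Let $T\subset S^{D-1}$ be a convex support and let $d\ge400D/\varrho^2$. Suppose that either

1. $w(T)^2\ge Ck\,(1+\Delta^2\log k)$, or
2. $T$ is ellipsoidal and $w(T)^2\ge Ck$.

Then for every sketch $\phi:S^{d-1}\to\mathbb R^k$ there is a finite subset $S$ of a copy of $T$ such that
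$$\Pr[\phi\text{ separates }S]\le0.05.$$
The size of $S$ is at most a number $M$ that depends only on $T$ and $k$.

No continuity or precision assumption is made on $\phi$. The set $S$ is fixed before $\phi$ is drawn. Combining the theorem with (1.1) gives the following.

**Corollary 2.2.** For every convex support,
$$\frac{c\,w(T)^2}{1+\Delta^2\log(2+w(T))}\ \le\ k^*(T)\ \le\ (w(T)+2)^2+2.$$
For every ellipsoidal support, $k^*(T)\asymp1+w(T)^2$.

To pass to the risk, draw $u$ uniformly from $S$, draw a uniform label $y$, and set $x=yu$.

**Corollary 2.3.** Under the hypotheses of Theorem 2.1, for every sketch there is a distribution $\mathcal D$, with signed support inside a copy of $T$, for which the following holds. With probability at least $0.95$ over the sketch, every compressive classifier has risk at least $1/(2M)$.

This floor may be very small, but it does not depend on $N$ or $d$. So below the stated dimension, no sketch has a risk bound that tends to zero as $N$ grows, as the bound in [1, Theorem 2.4] does.

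The proof has three ingredients. The Borsuk–Ulam theorem shows that any sketch fails on some tiny $k$-dimensional discs, although such discs can be exponentially rare. We then show that a typical point is within $O(\sqrt k)$, in Gaussian units, of a place where they are not too rare. Finally, Theorem 1.3 shows that a set of width $w$ can cover a distance of order $w$ to find one. Convexity lets us attach the discs to all the points that take part in this search.

### 2.1 Examples of geometry

For a convex body $K\subset B\subset\mathbb R^m$ that contains the origin, let $T_K$ be the set of directions of the vectors $(1,t)$, $t\in K$. Then $1+w(T_K)\asymp1+w(K)$ and $\operatorname{diam}T_K\le\operatorname{diam}K$.

- **Ellipsoidal classes.** Here $k^*\asymp1+\sum_i\min(a_i^2,1)$ for every spectrum $(a_i)$. For the spherical cap with margin $\gamma$, this is of order $1+(D-1)(1-\gamma^2)$.

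- **Approximately sparse data.** Let $K=\{t\in B:\|t\|_1\le\sqrt s\}$, with $m\ge3$ and $1\le s\le m/\log^2m$. Then $w(K)^2\asymp s\log(em/s)$ [18]. By the same formula, $K\cap(\log m)^{-1/2}B$ has comparable width. Applying Corollary 2.2 to this smaller body gives $k^*(T_K)\asymp s\log(em/s)$. So nonlinear sketches cannot remove the familiar logarithm of sparse models.

- **Bounded noise in each feature.** Let $K=[-a,a]^m$, with $m\ge3$ and $a^2m\le1$. Then $k^*(T_K)\asymp1+a^2m^2$ if $a^2m\le1/\log m$. Otherwise the two bounds differ by a factor $O(\log m)$.

- **Nonconvex supports.** A linear sketch cannot tell a support from its convex hull, but a nonlinear one can. Take coplanar unit vectors $u_1,u_2,u_3$ with sum zero. Let $T$ consist of the directions of
$$(u_j,\gamma,\gamma t)\in\mathbb R^2\times\mathbb R\times\mathbb R^m,\qquad |t|\le1.$$
The conic hull of $T$ contains a circular cone of squared width $\asymp m$, so linear sketches need $k\ge cm$. Now take $\phi(x)=((g_i^Tx)^3)_{i\le3}$ with independent Gaussian $g_i$. The images of the three points $(u_j,0,0)$ are almost surely linearly independent. By continuity, $\phi$ separates any given copy of $T$ with probability tending to one as $\gamma\to0$. Thus Theorem 2.1 does not extend to nonconvex supports with the width of the hull in place of $w(T)$.

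### 2.2 Relation to existing work

For linear sketches the answer is known precisely. Bandeira, Mixon and Recht [4] connected compressive classification with Gordon's theorem. Amelunxen, Lotz, McCoy and Tropp [5] proved a sharp transition near $w(T)^2$, and Oymak and Tropp [6] proved its universality. These arguments use the fact that the kernel of the sketch is a subspace.

Two special shapes can be handled for nonlinear maps by classical tools. For the orthant, Cover's counting theorem [17] suffices. For a circular cone and a continuous sketch, one can use Gromov's waist inequality [10] in its form for odd maps [11]. Neither argument applies to a general convex cone.

Other lower bounds for nonlinear embeddings concern worst cases. Larsen and Nelson [16] treat distance preservation on a specially constructed point set. Hatami, Hosseini and Meng [12] used the Borsuk–Ulam theorem against deterministic embeddings that must serve all large-margin problems at once. Chornomaz, Moran and Waknine [13] and Bindua, Hatami, Karimi and Robere [14] studied approximate versions. Randomized embeddings are studied in [13, 15]. Our topological step follows the idea of [12, 13]. To our knowledge, no earlier result bounds the dimension of randomized nonlinear sketches in terms of the width of an arbitrary given convex support.

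## 3 A sketch with a smaller flipping probability

The flipping probability makes sense for any pair of maps, one for the classifier and one for the point. We ask both maps to be odd, so that acute and obtuse angles are treated alike.

**Theorem 3.1.** For every $\eta>0$ there is a function $\tilde f$ with
$$\limsup_{\theta\to0}\frac{\tilde f(\theta)}{f_2(\theta)}\ \le\ \frac3{\pi^2}+\frac2{\pi\sqrt3}+\eta\ =\ 0.6715\ldots+\eta$$
and the following property. For every $d$ there is a random pair of odd maps $\phi,\psi:S^{d-1}\to\mathbb R^2$ such that $\Pr[\psi(h)^T\phi(x)\le0]=\tilde f(\theta)$ whenever $h$ and $x$ are at angle $\theta$.

The sketch rounds $Rx$ to the nearest of three equally spaced directions, as in the rounding used for MAX-3-CUT [20]. It sends $Rh$ to the negative of the farthest of these directions. The classifier then gives up a sector of $120^\circ$, where RP gives up a half-plane. One further Gaussian measurement, which is not part of the output, makes the maps odd.

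## 4 Proofs of main results

Fix a Borel map $\phi:S^{d-1}\to\mathbb R^k$, and define
$$F(x)=\phi(x/|x|)-\phi(-x/|x|),\qquad F(0)=0.$$
The map $F$ is odd and invariant under positive scaling. We say that a finite set $S\subset\mathbb R^d$ *collapses* if $0\in\operatorname{conv}F(S)$. Finite supersets of a collapsing set also collapse.

If $(v,b)$ separates the directions of a set $S$ of nonzero vectors, then $v^TF>0$ on $S$. So a collapsing set cannot be separated. The finite index sets constructed below do not depend on $\phi$ or $d$.

### 4.1 Two lemmas

**Lemma 4.1 (Collapsing discs near a typical point).** Let $0<r\le1$ and $L=\log\big(200(17/r)^{k+1}\big)$. Let $\alpha,\sigma>0$ satisfy $\alpha^2+\sigma^2\le2$. There is a finite set $S_0\subset rB\subset\mathbb R^k$, depending only on these parameters, with the following property. Let $Y,g\in\mathbb R^d$ and $W\in\mathbb R^{d\times k}$ be independent and Gaussian, and put
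$$\mathcal Z=\big\{z\in\mathbb R^d:\ \Pr[z+\sigma g+WS_0\text{ collapses}]\ge2e^{-L}\big\}.$$
With probability at least $0.98$, some $z\in\mathcal Z$ satisfies $|\alpha Y-z|\le C_0\sqrt k$, where $C_0$ is an absolute constant.

*Proof.* Put $\beta=\sqrt{\alpha^2+\sigma^2}$. Take an antipodally symmetric triangulation of $S^k$ whose simplices have diameter at most $r/8$. Take an $(r/8)$-net $u_1,\dots,u_J$ of $S^k$ with $J\le(17/r)^{k+1}$. Every simplex lies within $r/4$ of some $u_j$.

Let the columns of $E_j$ be an orthonormal basis of $u_j^\perp$. A vertex within $r/4$ of $u_j$ is a positive multiple of $u_j+E_js$ for some $|s|\le r/3$. Let $S_0$ consist of all the vectors $\beta s$ that arise in this way.

Let $H,H'\in\mathbb R^{d\times(k+1)}$ be independent Gaussian matrices, and let $X=\alpha H+\sigma H'$. Assign the value $F(Xv)$ to each vertex $v$, and extend linearly in barycentric coordinates. This gives a continuous odd map $S^k\to\mathbb R^k$, which has a zero by the Borsuk–Ulam theorem. So the image under $X$ of the vertex set of some simplex collapses. Therefore at least one of the events
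$$\mathcal E_j=\big\{\alpha Hu_j+\sigma H'u_j+(XE_j/\beta)S_0\text{ collapses}\big\}$$
always occurs.

For each $j$, the objects $Hu_j$, $H'u_j$ and $XE_j/\beta$ are independent and Gaussian. Hence
$$\Pr[\mathcal E_j\text{ and }\alpha Hu_j\notin\mathcal Z]\le2e^{-L}.$$
Since $2Je^{-L}\le0.01$, some $\alpha Hu_j$ lies in $\mathcal Z$ with probability at least $0.99$. In particular $\mathcal Z$ is nonempty.

Let $\xi_u=\operatorname{dist}(\alpha Hu,\mathcal Z)$ for $u\in S^k$. We bound its increments by Schechtman's argument [9]. The vectors $H(u+u')/2$ and $H(u-u')/2$ are independent. Given the first, $\xi_u-\xi_{u'}$ is an odd $2\alpha$-Lipschitz function of the second. It is therefore centred and subgaussian with parameter $\alpha|u-u'|$. Dudley's bound gives
$$\mathrm E\max_j|\xi_{u_j}-\xi_{u_1}|\le C\sqrt k.$$
By Markov's inequality, this maximum is below $C_0\sqrt k$ with probability at least $0.99$. So $\xi_{u_1}<C_0\sqrt k$ with probability at least $0.98$. Finally, $Hu_1$ has the same law as $Y$. ∎

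The next lemma says that a rare set of $k$-frames can be found inside a random subspace of moderate dimension.

**Lemma 4.2 (Finding a rare frame).** There is an absolute constant $C_1\ge1$ for which the following holds. Let $L>0$ and $n\ge C_1(L+k)$. There is a finite family $\mathcal Q$ of $n\times k$ matrices with orthonormal columns such that, for every $d$ and every Borel set $\mathcal W\subset\mathbb R^{d\times k}$ of Gaussian measure at least $e^{-L}$, a Gaussian $G\in\mathbb R^{d\times n}$ satisfies
$$\Pr[\exists Q\in\mathcal Q:\ GQ\in\mathcal W]\ge0.99.$$

*Proof.* We first find one vector. The unit vectors
$$v_s=(1,s/\sqrt m)/\sqrt2\in\mathbb R^{m+1},\qquad s\in\{-1,1\}^m,$$
have nonnegative inner products. The function $g\mapsto\max_sg^Tv_s$ is $1$-Lipschitz and has mean $\sqrt{m/\pi}$.

Suppose that $A\subset\mathbb R^d$ has Gaussian measure at least $e^{-\ell}$, and hence at least $\Phi(-\sqrt{2\ell})$. Let $m=\lceil4\pi(\ell+\log2)\rceil$, so that $\sqrt{m/\pi}\ge\sqrt{2\ell}+\sqrt{2\log 2}$. By Theorem 1.3 and concentration, a block $G'$ of $m+1$ Gaussian columns has some $G'v_s\in A$ with probability at least $1/2$.

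Now suppose that infinitely many Gaussian columns are available. We choose $W_1,\dots,W_k\in\mathbb R^d$ in turn. Let $p_i(W_1,\dots,W_i)$ be the Gaussian measure of the set of completions that lie in $\mathcal W$. Thus $p_0\ge e^{-L}$.

Given $W_1,\dots,W_{i-1}$ with $p_{i-1}>0$, consider the function $\chi=4p_i/p_{i-1}$ of $W_i$. It has Gaussian mean $4$, and
$$\chi\le1+\sum_{j\ge0}2^j\,\mathbf 1(\chi\ge2^j).$$
So for some $j\ge0$ the set $\{\chi\ge2^j\}$ has measure at least $4^{-j}$, since otherwise the mean would be at most $3$. Let $j_i$ be the least such $j$. Try fresh blocks, with $\ell=j_i\log4$, until some $G'v_s$ falls in this set. Call the first such vector $W_i$.

At the end $p_k>0$, which means that $(W_1,\dots,W_k)\in\mathcal W$. Also $1\ge p_k\ge e^{-L}\prod_i2^{j_i-2}$, so
$$\sum_ij_i\le2k+L/\log2.$$
Given the past, step $i$ uses at most $C(j_i+1)$ columns in expectation. The expected total is therefore at most $C(L+k)$. By Markov's inequality, the procedure stays within the first $n$ columns with probability at least $0.99$.

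The coefficient vectors of the $W_i$ are unit vectors with disjoint supports, so they are orthonormal. Within $n$ columns there are only finitely many possibilities for them, and these form $\mathcal Q$. ∎

### 4.2 Convex sets that contain a disc

**Proposition 4.3.** There is an absolute constant $A$ for which the following holds. Let $K\subset\frac12B\subset\mathbb R^m$ be compact and convex. Suppose that $K$ lies in some ball of radius $\epsilon\le1/2$ and contains an $n$-dimensional ball of radius $2r$, where
$$n\ge Ak\log(2/r)\qquad\text{and}\qquad w(K)\ge A(\sqrt k+\epsilon\sqrt n).\tag{4.1}$$
Then there is a finite set $S\subset K$, independent of $\phi$ and $d$, such that for independent Gaussian $Y\in\mathbb R^d$ and $G\in\mathbb R^{d\times m}$,
$$\Pr[Y+GS\text{ collapses}]\ge0.96.$$

*Proof.* Let $L$ be as in Lemma 4.1. For $A$ large enough, (4.1) gives $n-1\ge C_1(L+k)$.

**Step 1: the centres of the discs.** Write the given ball as $p+2r(B\cap E)$, where $E$ is a subspace of dimension $n$. Put $K'=(K+p)/2$. By convexity,
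$$K'+r(B\cap E)\subset K.$$
Also $w(K')=w(K)/2$, and $K'$ lies within $\epsilon/2$ of some point $q$.

Let $V=\operatorname{span}(E,q)$. Decompose each $t\in K'$ as $t'+t''$, with $t'\in V$ and $t''\perp V$. Then $|t''|\le\epsilon$. The set of all $t'$ has width at most $\frac\epsilon2\sqrt{n+1}$. By (4.1), there is therefore a finite set $P\subset K'$ with
$$w(\{t'':t\in P\})\ge w(K)/4.\tag{4.2}$$

**Step 2: splitting the randomness.** Write $Y=\sqrt{1-\epsilon^2}\,Y_1+\epsilon Y_2$, with $Y_1,Y_2$ independent and Gaussian. Let $\mathcal F$ be generated by $Y_1$ and the restriction $G|_V$. For $t\in P$,
$$Y+Gt=y_t+\zeta_t,\qquad y_t=\sqrt{1-\epsilon^2}\,Y_1+Gt',\qquad \zeta_t=\epsilon Y_2+Gt''.$$
The vectors $y_t$ are $\mathcal F$-measurable, and the family $(\zeta_t)$ is independent of $\mathcal F$. The coordinates of $y_t$ and $\zeta_t$ have variances
$$\alpha_t^2=1-\epsilon^2+|t'|^2,\qquad\sigma_t^2=\epsilon^2+|t''|^2\le2\epsilon^2,$$
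whose sum is $1+|t|^2\le2$.

Let $S_{0,t}$ and $\mathcal Z_t$ be given by Lemma 4.1 for $\alpha_t,\sigma_t$. Choose a subspace $E_t\subset E$ of dimension $n-1$ that is orthogonal to $t'$. Then $G|_{E_t}$ is independent of $y_t$. Let $\mathcal Q_t$ be the family of frames in $E_t$ given by Lemma 4.2. Define
$$D_t=\bigcup_{Q\in\mathcal Q_t}QS_{0,t}\subset r(B\cap E),\qquad S=\bigcup_{t\in P}(t+D_t)\subset K.$$
The set
$$A_t=\{x\in\mathbb R^d:\ x+GD_t\text{ collapses}\}$$
is determined by $\mathcal F$. If $y_t+\zeta_t\in A_t$ for some $t$, then $Y+GS$ collapses. Define the $\mathcal F$-measurable number $a_t\in[-\infty,\infty]$ by
$$\Pr[y_t+\zeta_t\in A_t\mid\mathcal F]=\Phi(-a_t/\sigma_t).$$

**Step 3: each threshold is usually small.** We claim that, for each fixed $t\in P$,
$$\Pr[a_t\le a]\ge0.97,\qquad\text{where }a=C_0\sqrt k+2\epsilon\sqrt L.\tag{4.3}$$
By Lemma 4.1, with probability at least $0.98$ there is a point $z\in\mathcal Z_t$ with $|y_t-z|\le C_0\sqrt k$. Fix such a value of $y_t$ and such a $z$. By the definition of $\mathcal Z_t$, the set
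$$\mathcal W=\big\{W:\ \Pr_g[z+\sigma_tg+WS_{0,t}\text{ collapses}]\ge e^{-L}\big\}$$
has Gaussian measure at least $e^{-L}$.

By Lemma 4.2, with conditional probability at least $0.99$ we have $GQ\in\mathcal W$ for some $Q\in\mathcal Q_t$. In that case
$$\Pr_g[z+\sigma_tg\in A_t]\ge e^{-L}\ge\Phi(-\sqrt{2L}).$$
Inequality (1.2) now gives $a_t\le\sigma_t\sqrt{2L}+|y_t-z|\le a$. This proves (4.3).

**Step 4: the width overcomes the thresholds.** The vectors $v_t=(\epsilon,t'')$ have norms $\sigma_t$. Their inner products are nonnegative because $|t''|\le\epsilon$. Moreover, $\zeta_t$ is the image of $v_t$ under the Gaussian matrix $(Y_2,G|_{V^\perp})$. Applying Theorem 1.3 conditionally on $\mathcal F$ gives
$$\Pr[Y+GS\text{ collapses}]\ge\Pr[\exists t\in P:\ g^Tv_t>a_t],$$
where $g$ is Gaussian and independent of $\mathcal F$.

Let $t^*$ be the first element of $P$ that maximizes $g^Tv_t$. It is independent of $\mathcal F$, so (4.3) applies to it without a union bound. The last probability is thus at least
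$$0.97\,\Pr\big[\max_tg^Tv_t>a\big].$$
The maximum is a $1$-Lipschitz function of $g$. By (4.2), its mean is at least $w(K)/4$. Since $L\le n$, (4.1) makes this mean at least $a+4$ when $A$ is large enough. By concentration, the maximum exceeds $a$ with probability at least $0.99$. ∎

### 4.3 Proof of Theorem 2.1

**Passing to a convex body.** Choose $e\in T$ with $e+\varrho B\subset\mathcal C(T)$. In the ellipsoidal case, symmetry lets us take $e$ to be the axis. In each case we construct a compact convex set $K_0\subset e^\perp\cap\frac12B$ with
$$e+2K_0\subset\mathcal C(T),\tag{4.4}$$
and a subset $K\subset K_0$ that satisfies the hypotheses of Proposition 4.3.

**Case 1.** Let $K_0$ be one half of the orthogonal projection of $\operatorname{conv}T$ onto $e^\perp$. If $u\in\operatorname{conv}T$ has projection $u_\perp$, then
$$e+u_\perp=u+(1-e^Tu)e\in\mathcal C(T).$$
This proves (4.4). Also $K_0\subset\frac\Delta2B$ and $w(K_0)\ge(w(T)-1)/2$.

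For $l\ge0$, put
$$\epsilon_l=2^{-l-1}\Delta,\qquad n_l=\lceil A'k\log(2k/\epsilon_l)\rceil,\qquad r_l=\frac{\epsilon_l}{8(n_l+1)}.$$
We have $\log(2/r_l)\le(2+\log(24A'))\log(2k/\epsilon_l)$. So a large enough absolute constant $A'$ gives $n_l\ge Ak\log(2/r_l)$ for all $l$. Furthermore,
$$\Xi:=\sum_{l\ge0}\epsilon_l\sqrt{n_l}\le C\Delta\sqrt{k\log(4k/\Delta)}\le C\sqrt{k(1+\Delta^2\log k)}.$$

Suppose that a compact convex set $K_l$ lies in a ball of radius $\epsilon_l$. We claim that one of the following holds:

- (a) $K_l$ contains an $n_l$-dimensional ball of radius $2r_l$;
- (b) $K_l$ lies within $\epsilon_l/4$ of an affine subspace of dimension less than $n_l$.

This is a form of the Mityagin–Henkin inequality [19], and the proof is short. If $\dim K_l<n_l$, then (b) holds. Otherwise take an $n_l$-simplex of maximal volume in $K_l$, with heights $h_0,\dots,h_{n_l}$. By maximality, $K_l$ lies within $h_i$ of the affine hull of the $i$th facet. So (b) holds if some $h_i\le\epsilon_l/4$. If not, the inradius $(\sum_i1/h_i)^{-1}$ is at least $2r_l$, and (a) holds.

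If (a) holds, stop and set $K=K_l$. Otherwise, by (b), $K_l$ is covered by $9^{n_l}$ balls of radius $\epsilon_l/2$. Its intersections with these balls are compact and convex. After a common translation, their support functions are $\epsilon_l$-Lipschitz. By Gaussian concentration, the expected maximum of these functions exceeds the largest of their means by at most $\epsilon_l\sqrt{2n_l\log9}$. So one of the intersections, which we call $K_{l+1}$, satisfies
$$w(K_{l+1})\ge w(K_l)-3\epsilon_l\sqrt{n_l}.$$

If the constant in hypothesis 1 is large enough, then at every stage
$$w(K_l)\ge w(K_0)-3\Xi\ge A(\sqrt k+\Xi).$$
Since $w(K_l)\le\epsilon_l\sqrt D$, the process must stop. The resulting set $K$ satisfies (4.1) with $\epsilon=\epsilon_l$, $n=n_l$ and $r=r_l$.

**Case 2.** Let $K_0$ be the centred ellipsoid with semi-axes $b_i=\frac12\min(a_i,1)$. Then (4.4) holds. Put $b^2=\sum_ib_i^2$. Treating separately the axis, the coordinates with $a_i\ge1$ and the remaining coordinates gives $w(T)\le1+4b$. So hypothesis 2 makes $b^2/k$ as large a constant as we wish.

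For $l\ge1$, put
$$\epsilon_l=2^{-l},\qquad r_l=\epsilon_l/4,\qquad n_l=\lceil Ak\log(2/r_l)\rceil.$$
Then $\sum_l\epsilon_l^2n_l\le Ck\le b^2/2$. Hence there is a first $l$ for which at least $n_l$ of the $b_i$ lie in $(\epsilon_l/2,\epsilon_l]$.

Let $K$ be the section of $K_0$ along the axes with $b_i\le\epsilon_l$. It lies in $\epsilon_lB$ and contains an $n_l$-dimensional ball of radius $2r_l$. The discarded axes contribute at most $b^2/2$ to $\sum_ib_i^2$, so
$$w(K)\ge\sqrt{2/\pi}\,\Big(\sum_{b_i\le\epsilon_l}b_i^2\Big)^{1/2}\ge b/\sqrt\pi.$$
Since $\epsilon_l\sqrt{n_l}\le C\sqrt k$, condition (4.1) holds.

**Returning to an exact copy of $T$.** Let $S'\subset K$ be the finite set given by Proposition 4.3, and let $M=|S'|$. Let $\Gamma\in\mathbb R^{d\times D}$ be Gaussian and independent of the sketch. For each realization of $\phi$, apply the proposition with $Y=\Gamma e$ and $G=\Gamma|_{e^\perp}$. It shows that $\Gamma(e+S')$ collapses with probability at least $0.96$.

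Write the polar decomposition $\Gamma/\sqrt d=U\Sigma$. With probability at least $1-2e^{-8}$,
$$\|\Sigma-I\|\le(\sqrt D+4)/\sqrt d\le\varrho/4.\tag{4.5}$$
By Fubini's theorem, we can fix a value of $\Gamma$ that satisfies (4.5) and for which $\Gamma(e+S')$ collapses with probability at least $0.95$ over the sketch.

Averaging (4.4) with $e+\varrho B\subset\mathcal C(T)$ gives
$$e+K_0+\tfrac\varrho2B\subset\mathcal C(T).$$
The points of $e+S'$ have norm at most $2$, so (4.5) implies $\Sigma(e+S')\subset\mathcal C(T)\setminus\{0\}$. The directions of $\Gamma(e+S')$ therefore form a subset $S$ of $UT$. It has at most $M$ points and is separated with probability at most $0.05$. ∎

### 4.4 Proof of Theorem 3.1

Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Let $q(z)$ be the one nearest to $z$, with a fixed rule for ties. Fix $\tau>0$. For $z\ne0$ and $s\in\mathbb R$, define
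$$\Lambda(z,s)=(1-\lambda)\frac z{|z|}+\lambda\operatorname{sign}(s)\,q(\operatorname{sign}(s)z),\qquad\lambda=\min(1,|s|/\tau),$$
and put $\Lambda(0,s)=0$. Then $\Lambda(-z,-s)=-\Lambda(z,s)$. With independent Gaussian $R\in\mathbb R^{2\times d}$ and $g\in\mathbb R^d$, set
$$\phi(x)=\Lambda(Rx,g^Tx),\qquad\psi(h)=\Lambda(Rh,-g^Th).$$
Both maps are odd. By rotation invariance, their flipping probability $\tilde f$ depends only on $\theta$ and $\tau$.

Write $X=Rx$, $X'=Rh$, $s=g^Tx$ and $s'=g^Th$. The pair $(X,X')$ is independent of $(s,s')$. Up to a common positive factor,
$$X=Z+\kappa Z',\qquad X'=Z-\kappa Z',\qquad\kappa=\tan(\theta/2),$$
with $Z,Z'\in\mathbb R^2$ independent and Gaussian.

**The main term.** Suppose that $s,s'\ge\tau$. Then $\psi(h)^T\phi(x)=-q(-X')^Tq(X)$. This equals $-1$ if $q(X)=q(-X')$, and $1/2$ otherwise. Let $A$ be the sector of angle $\alpha=2\pi/3$ centred on $u_1$. The conditional flipping probability is
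$$p(\theta)=3\Pr\big[Z+\kappa Z'\in A\cap(2\kappa Z'-A)\big].$$
The case $s,s'\le-\tau$ gives the same value.

The set $A\cap(Z'-A)$ is empty unless $Z'\in A$. If $Z'\in A$ makes an angle $\beta$ with an edge of $A$, the set is a parallelogram of area $|Z'|^2\sin\beta\sin(\alpha-\beta)/\sin\alpha$. Its expected area is therefore
$$\frac1\pi\int_0^\alpha\frac{\sin\beta\,\sin(\alpha-\beta)}{\sin\alpha}\,d\beta=\frac{1-\alpha\cot\alpha}{2\pi}.$$
The density of $Z$ is bounded and continuous, and it equals $1/(2\pi)$ at the origin. Dominated convergence gives
$$p(\theta)\sim\frac{3\theta^2}{4\pi^2}\Big(1+\frac{2\pi}{3\sqrt3}\Big)\qquad(\theta\to0).$$

**The remaining cases.** Suppose that $|s-s'|\le\tau/4$ and that the angle between $X$ and $X'$ is less than $30^\circ$. We claim that no flip occurs.

The number $\psi(h)^T\phi(x)$ is a convex combination of four inner products of unit vectors. The one between the unrounded directions exceeds $\cos30^\circ$. The two mixed ones are positive, because rounding turns a direction by at most $60^\circ$. For the fourth there are two cases:

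- If $ss'>0$, it equals $1/2$, because $X$ and $-X'$ are more than $150^\circ$ apart.
- If $ss'\le0$, both values of $\lambda$ are at most $1/4$. The fourth term then has weight at most $1/16$, while the first has weight at least $9/16$.

In both cases the combination is positive, which proves the claim.

An angle of at least $30^\circ$ between $X$ and $X'$ requires $|Z|\le4\kappa|Z'|$. This has probability at most $16\kappa^2$. Consequently,
$$\begin{aligned}\tilde f(\theta)&\le p(\theta)+16\kappa^2\Pr[\min(|s|,|s'|)<\tau]+\Pr[|s-s'|>\tau/4]\\&\le p(\theta)+C\tau\theta^2+o(\theta^2).\end{aligned}$$
Since $f_2(\theta)\sim\theta^2/4$, the theorem follows on choosing $\tau$ small. ∎

## 5 Conclusions

For convex supports in high ambient dimension, the squared Gaussian width determines, up to at most one logarithm, how far any data-independent sketch can compress while preserving exact separability. For ellipsoidal supports and supports of small diameter, it does so up to a constant. In these settings the structure-aware guarantee of [1] leaves little room for improvement, even by a nonlinear sketch designed for the shape at hand. Nonlinear sketches can still help: they lower the flipping probability in the plane at small angles, and they can gain a great deal on nonconvex supports.

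We do not know whether the logarithm in Theorem 2.1 is ever necessary, or whether the condition on $d$ can be dropped. It also remains to find a counterpart for each geometry when a fixed positive risk is tolerated.
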